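# Sharp error bounds for discrete NETT regularization of masked inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of discretized network Tikhonov (NETT) regularization assumes that the learned regularizers approximate a limit well enough, but it does not say which networks can do so. We study the regularizer $\|x-\Phi(x)\|^2+\beta\,\mathrm{TV}(x)$ for planar problems in which a masked part of the image produces no data. The network $\Phi$ fixes the zero image and has receptive radius $r$, and its residual has Lipschitz constant $\Lambda$. We show that the ratio $\nu=\beta/(\Lambda^2r)$ limits the accuracy, regardless of training and parameter choice. For layered images of bounded variation that are stably observed outside the mask, we determine the best worst-case $L^2$ error up to constants. Apart from noise and pixel errors, it is $\nu^{1/2}$ for binary images, and $(\nu/r)^{1/2}$ if the network is bias-free. For gray-valued images, convolutional networks and minimization up to a fixed relative tolerance, it is $\nu^{1/3}$, provided that $r\log(1/r)$ is small compared with $\nu$. As $r$ and the noise level tend to zero, $\nu\to0$ is necessary and sufficient for uniform convergence to be achievable on any compact identifiable class that contains zero and thin hidden lines.

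## 1 Introduction

We consider the recovery of an image $x\colon\Omega=(0,1)^2\to[0,1]$ from data

$$y^\delta=Ax+\xi,\qquad \|\xi\|\le\delta, \tag{1.1}$$

where the linear operator $A$ ignores the values of $x$ on a mask $I\subseteq\Omega$. Examples are inpainting and the masked photoacoustic tomography (PAT) problem of Antholzer and Haltmeier [1]. Inside the mask, a variational reconstruction is determined by the regularizer alone.

### NETT and its discretization

NETT [2] uses a trained network $\Phi$ in the penalty of a Tikhonov functional. The version implemented in [1] minimizes

$$\mathcal T(x)=\|Ax-y^\delta\|^2+\alpha\mathcal R(x),\qquad \mathcal R(x)=\|x-\Phi(x)\|^2+\beta\,\mathrm{TV}(x) \tag{1.2}$$

over images of pixel size $h$. Here $\Phi$ is a U-Net and TV is a smoothed total variation.

Extending the convex theory of [3], the paper [1] proves convergence and convergence rates when the regularizer changes with the discretization. Its hypotheses require several approximation errors to be small. Whether networks of a given kind can meet such hypotheses is left open. Convergence of the networks is also assumed in the later analysis of noise-dependent regularizers in [4].

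### Limits set by the network

We describe a network with $\Phi(0)=0$ by its receptive radius $r$ and the Lipschitz constant $\Lambda$ of $\mathrm{Id}-\Phi$. Width and depth are unrestricted. Put

$$\kappa=\Lambda^2r,\qquad \nu=\beta/\kappa .$$

Conditions on $\nu$ can be read as lower bounds on the network or as upper bounds on the TV weight.

We first show that no minimizer of (1.2) approximates a hidden line much thinner than $\min\{1,\nu\}$. This holds for all data and all $\alpha$, even if the network was trained on that very image. It leads to the sharp convergence condition $\nu\to0$ (Theorem 2.5).

Our main result (Theorem 2.10) concerns layered images whose layers are all partly and stably observed. The best possible error has order $\delta+\sqrt h$ plus the following term, with the sum capped at one.

| Images | Networks | Minimizers | Additional error |
|---|---|---|---|
| binary | all, or convolutional | exact or approximate | $\nu^{1/2}$ |
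| binary or gray | bias-free, or pixelwise convex residual | exact or approximate | $(\nu/r)^{1/2}$ |
| gray | convolutional, $r\log(1/r)\le c\nu$ | fixed relative tolerance | $\nu^{1/3}$ |

Each upper bound is attained by an explicit convolutional network with at most one hidden layer. The last lower bound has a different cause from the other two. A convolutional network that accepts all gray levels must allow a hidden edge to be blurred, moved and sharpened again at little cost.

### Related work

That plain TV inpainting breaks thin lines is classical [5]. Our bounds quantify how strong an arbitrary learned correction must be to prevent this.

The accuracy–stability bounds of [6] concern the Lipschitz constant of the whole reconstruction map, for signals whose difference is close to the kernel. Our layered classes are Lipschitz stable, so that obstruction is absent. Local feed-forward solvers are analyzed in [7], and resolution limits of convolutional networks in [8]. Continuum limits of multibody lattice energies are shown to be local, under growth conditions, in [9, 10]. We know of no earlier matching error bounds for learned regularizers in terms of $\Lambda$ and $r$.

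The proofs use several known tools: De Giorgi's averaging over cuts (see [11]), Caccioppoli-type cut-off estimates, the Modica–Mortola inequality [12], Lipschitz truncation [13], and diagonal signals that force square cells in a tiling [14].

### Outline

Section 2 contains the convergence condition and the sharp rates. Section 3 applies them to masked PAT. Section 4 summarizes the results and states what remains open.

## 2 Error analysis

### 2.1 Setting

Let $\mathbb D=\{x\in L^2(\Omega):0\le x\le1\}$. Let $\mathbb X_n$ be the space of functions that are constant on the pixels of side $h=1/n$, and put $\mathbb D_n=\mathbb D\cap\mathbb X_n$. We write $\|\cdot\|_U$ for the $L^2$ norm on $U$ and $\|\cdot\|_1$ for the $L^1$ norm.

We assume that $r/h$ and $1/r$ are integers, so that $\Omega$ is divided into *blocks* of side $r$. For a union $U$ of pixels, $U^r$ is its $r$-neighborhood in $\Omega$ in the maximum norm.

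**Assumptions 2.1 (Conditions on the network).** The residual $\Psi=\mathrm{Id}-\Phi\colon\mathbb D_n\to\mathbb X_n$ satisfies:

- (N1) $\Psi(0)=0$.
- (N2) The value of $\Psi x$ on a pixel $p$ depends only on $x|_{p^r}$.
- (N3) $\|\Psi x-\Psi x'\|\le\Lambda\|x-x'\|$ for all $x,x'\in\mathbb D_n$.

We call the network *convolutional* if the rule in (N2) is the same for any two pixels that differ by an element of $r\mathbb Z^2$ and whose full receptive fields lie in $\Omega$. This includes U-Nets without global normalization layers, when $r$ is a multiple of the total stride.

We call it *subhomogeneous* if $|\Psi(cx)|\le c|\Psi x|$ pointwise for $c\in[0,1]$. This includes bias-free ReLU networks and all networks for which every map $x\mapsto|\Psi x(s)|$ is convex.

Condition (N1) is what the training goal $\Phi(x_i)=x_i$ demands on an empty background. Some such normalization is needed. Replacing $\Psi$ by $(b^2+\Psi^2)^{1/2}$ changes $\mathcal R$ only by a constant, but sends the Lipschitz constant to zero as $b\to\infty$.

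Let $\nabla$ be the forward difference quotient, with differences across $\partial\Omega$ set to zero. Fix $\beta>0$ and $\varepsilon\in[0,1]$, and define

$$f(g)=\sqrt{|g|^2+\varepsilon^2}-\varepsilon,\qquad \mathcal R(x;U)=\int_U|\Psi x|^2+\beta f(\nabla x),\qquad \mathcal R(x)=\mathcal R(x;\Omega).$$

The function $f$ is 1-Lipschitz, increases with $|g|$, and satisfies $|g|-1\le f(g)\le|g|$. The functional $\mathcal T$ is continuous on the compact set $\mathbb D_n$, so minimizers exist. For fixed $\tau\in[0,1]$, a *$\tau$-minimizer* is any $u\in\mathbb D_n$ with $\mathcal T(u)\le(1+\tau)\min\mathcal T$.

For a class $\mathbb K\subseteq\mathbb D$, the best achievable error is

$$\mathcal E(\mathbb K)=\inf_\Phi\ \sup_{x\in\mathbb K,\ \|y^\delta-Ax\|\le\delta}\ \inf_{\alpha>0}\ \sup\{\|u-x\|:u\text{ is a $\tau$-minimizer}\}.$$

The first infimum runs over all networks satisfying (N1)–(N3). We write $\mathcal E_{\rm conv}$ or $\mathcal E_{\rm sub}$ when it is restricted to convolutional or subhomogeneous networks. Lower bounds therefore allow $\alpha$ to depend on the true image. All our upper bounds use an a priori choice of $\alpha$.

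**Assumptions 2.2 (Conditions on the problem).** Let $Q\subseteq I$ be an open axis-parallel square with center $s^*$. We always assume (A1), and we use the other conditions only where stated.

- (A1) $A$ is linear, $\|A\|\le1$, and $Ax=0$ whenever $x$ vanishes outside $I$.
- (A2) For some $\mu>0$, we have $\|Ax\|\ge\mu\|x\|_{\Omega\setminus I}$, and every horizontal section of $\Omega\setminus I$ contains an interval of length $\mu$.
- (K1) For every $t>0$ up to a quarter of the side of $Q$, there is $x_t\in\mathbb K$ with $\|x_t\|^2\le4t$ that equals the indicator of $\{0<s_2-s_2^*<t\}$ on $Q$.
- (K2) For every $c\in[0,1]$, some element of $\mathbb K$ equals $c$ on $Q$.

Fix $V\ge2$. The class $\mathbb K_{\rm gray}$ consists of the layered images $x(s)=p(s_2)$, where $p\colon(0,1)\to[0,1]$ has variation at most $V$. Its subclass with values in $\{0,1\}$ is $\mathbb K_{\rm bin}$. Both classes satisfy (K1), and $\mathbb K_{\rm gray}$ satisfies (K2).

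Unless indicated otherwise, constants depend only on $Q$, $\mu$ and $V$. Throughout, $r$ is smaller than such a constant. Choose a block vertex $s_0$ with $|s_0-s^*|_\infty\le r$, and put $S_\rho=s_0+(-\rho,\rho)^2$. Choose a multiple $\ell\ge4r$ of $r$, comparable to the side of $Q$, such that $S_{6\ell}\subseteq Q$. In particular, $\ell\le1/12$.

We record three elementary facts. First, replacing $x'$ by $x$ outside $U^r$ and using (N2), (N3) gives

$$\|\Psi x-\Psi x'\|_U\le\Lambda\|x-x'\|_{U^r}. \tag{2.1}$$

Second, for a multiple $\rho$ of $h$, put $F_\rho=S_{\rho+r}\setminus S_{\rho-r}$ and $G_\rho=S_{\rho+h}\setminus S_{\rho-h}$. Suppose that, on $F_\rho^r$, the image $w$ equals $x'$ inside $S_\rho$ and $x$ outside. Then

$$\begin{aligned}
\|\Psi w\|_{F_\rho}&\le\|\Psi x'\|_{F_\rho}+\Lambda\|x-x'\|_{F_\rho^r},\\
\int_{F_\rho}f(\nabla w)&\le\int_{F_\rho}\bigl(f(\nabla x)+f(\nabla x')\bigr)+\frac2h\int_{G_\rho}|x-x'|.
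\end{aligned} \tag{2.2}$$

The last term accounts for the differences across $\partial S_\rho$.

Third, let $\rho$ run through $\ell/h$ consecutive multiples of $h$. A given pixel lies in $F_\rho^r$ for a fraction at most $4r/\ell$ of these values, and in $G_\rho$ for a fraction at most $2h/\ell$. We use this whenever we average over $\rho$.

### 2.2 Convergence

Inside the mask, minimizers satisfy a reverse Poincaré inequality.

**Lemma 2.3 (Interior estimate).** *Let $u$ minimize $\mathcal T$, for any data and any $\alpha>0$. Then*

$$\mathcal R(u;S_\ell)\lesssim\kappa\|u\|^2+\beta\|u\|_1. \tag{2.3}$$

*If the network is subhomogeneous, then also*

$$\beta\int_{S_\ell}f(\nabla u)\lesssim\kappa r\|u\|^2+\beta\|u\|_1. \tag{2.4}$$

*Proof.* By (A1), $\mathcal R(u)\le\mathcal R(w)$ for every $w\in\mathbb D_n$ that equals $u$ outside $Q$.

Take $w=u\mathbf 1_{\Omega\setminus S_\rho}$ with $\rho\in h\mathbb N\cap[2\ell,3\ell)$. Its energy density vanishes on $S_{\rho-r}$ and equals that of $u$ outside $S_{\rho+r}$. Hence (2.2), with $x=u$ and $x'=0$, gives

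$$\mathcal R(u;S_\ell)\le\Lambda^2\|u\|_{F_\rho^r}^2+\frac{2\beta}h\int_{G_\rho}u .$$

Averaging over $\rho$ proves (2.3).

For (2.4), let $\zeta\in\mathbb D_n$ take the values $\min\{1,(2-|s-s_0|_\infty/\ell)_+\}$ at the pixel centers, and put $w=(1-\zeta^2)u$. For a block $B$, let $\zeta_B=\max_{B^r}\zeta$. On $B^r$ we have $|\zeta^2-\zeta_B^2|\le6\zeta_Br/\ell$. Comparing $w$ with $(1-\zeta_B^2)u$ in (2.1) yields

$$\|\Psi w\|_B\le(1-\zeta_B^2)\|\Psi u\|_B+\zeta_B\frac{6\Lambda r}\ell\|u\|_{B^r}.$$

Since $(1-\zeta_B^2)^2+\zeta_B^2\le1$, the Cauchy–Schwarz inequality and summation over $B$ give

$$\|\Psi w\|^2\le\|\Psi u\|^2+C\Lambda^2r^2\|u\|^2.$$

The discrete product rule gives $\int f(\nabla w)\le\int_{\Omega\setminus S_\ell}f(\nabla u)+C\|u\|_1$. Inserting both bounds in $\mathcal R(u)\le\mathcal R(w)$ proves (2.4). ∎

**Proposition 2.4 (Thin lines are lost).** *Let $x_t$ be as in (K1). There is $c>0$, depending only on $Q$, with the following property. If $t\le c\min\{1,\nu\}$, then every minimizer $u$, for any data and any $\alpha$, satisfies*

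$$\|u-x_t\|\ge c\sqrt t .$$

*For subhomogeneous networks, the same holds whenever $t\le c\min\{1,\nu/r\}$.*

*Proof.* Let $t\le\ell/4$, and suppose that $\|u-x_t\|\le\frac12\sqrt{\ell t}$. On each vertical segment of $S_\ell$, compare the mean of $u$ over the line of thickness $t$ with its mean over the strip of equal thickness directly above. The variation of $u$ along the segment is at least the difference of these means. Integrating in $s_1$ gives

$$\int_{S_\ell}|\nabla u|\ge2\ell-\frac{\sqrt{4\ell t}}t\|u-x_t\|\ge\ell,\qquad\text{hence}\qquad\int_{S_\ell}f(\nabla u)\ge\ell-4\ell^2\ge\frac\ell2. \tag{2.5}$$

On the other hand, $\|u\|_1\le\|u\|\le3\sqrt t$. Thus (2.3) gives $1\lesssim t/\nu+\sqrt t$, and (2.4) gives $1\lesssim rt/\nu+\sqrt t$. For small $c$, each contradicts the corresponding hypothesis on $t$. ∎

Qualitatively, this is the only obstruction.

**Theorem 2.5 (Convergence).** *Let $\mathbb K\subseteq\mathbb D$ be compact, contain $0$ and satisfy (K1), and let $A$ be injective on $\mathbb K$. Along any sequence of parameters with $\delta\to0$ and $r\to0$,*

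$$\mathcal E(\mathbb K)\to0\iff\mathcal E_{\rm conv}(\mathbb K)\to0\iff\nu\to0 .$$

*Proof.* Proposition 2.4 gives $\mathcal E_{\rm conv}\ge\mathcal E\gtrsim\min\{1,\sqrt\nu\}$. It remains to construct networks when $\nu\to0$.

Fix $\eta\in(0,1)$. Choose images $\bar z_1,\dots,\bar z_J\in\mathbb D$ that are constant on the cells of an $m\times m$ grid and form a set within Hausdorff distance $\eta$ of $\mathbb K$. The constants below do not depend on $\eta$ or $m$.

*Step 1: The network.* Put $N=1/r$ and $\theta=m/(N-2)$, so that eventually $\theta\le1$. For each $j$, give the block $(p,q)\in\{0,\dots,N-1\}^2$ the label

$$(j,i,k,l)=\bigl(j,\ \lfloor(p-1)\theta\rfloor,\ \lfloor(q-1)\theta\rfloor,\ \lfloor(p+q-2)\theta\rfloor\bigr).$$

Then $l-i-k\in\{0,1\}$, and $l$ is constant on antidiagonals. The values $i=-1$ and $i=m$ occur exactly in the first and last column, and likewise for $k$ and the rows.

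Assign distinct gray values in $(0,1]$ to the finitely many possible labels. For $0\le i,k<m$, choose the value within $\eta$ of the value of $\bar z_j$ on the cell $(i,k)$. These values and $0$ are mutually at least $2g$ apart, for some $g\in(0,\eta]$ independent of $N$. We obtain images $z_j\in\mathbb D_n$ with $\|\nabla z_j\|_1\lesssim m$ and, eventually, $\|z_j-\bar z_j\|\le2\eta$. Put $z_0=0$.

Extend all images by zero. Let $\mathcal P$ be the set of $3\times3$ arrays of block values that occur in $z_0,\dots,z_J$ with central block in $\Omega$. Define

$$\Psi x(s)=\frac\Lambda3\operatorname{dist}_\infty\bigl((x(s+rv))_{v\in\{-1,0,1\}^2},\ \mathcal P\bigr).$$

This is a convolutional ReLU network. It satisfies (N1)–(N3), and $\Psi z_j=0$ for all $j$.

*Step 2: Few patterns are violated.* Let $\delta\le\eta$ and $\alpha=\eta^2/(m\beta)$, and let $u$ be a $\tau$-minimizer for data from $x\in\mathbb K$. Comparison with a nearest $z_j$ gives

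$$\|Au-Ax\|\lesssim\eta,\qquad\|\Psi u\|^2\lesssim m\beta,\qquad\|\nabla u\|_1\lesssim m.$$

For $o\in(0,r)^2$, let $u^o$ be the blockwise constant image that samples $u$ at offset $o$ in each block. The mean of $\|\Psi u^o\|^2$ over $o$ is $\|\Psi u\|^2$. By the Poincaré inequality, the mean of $\|u-u^o\|_1$ is $O(rm)$. Fix $o$ for which both quantities are at most three times their means.

Call a block *bad* if $\Psi u^o\ge\Lambda g/3$ on it. The number $b$ of bad blocks satisfies

$$b/N\lesssim m\nu/g^2\to0.$$

Round $u^o$ to the nearest assigned value or $0$. Around every block that is not bad, the rounded pattern belongs to $\mathcal P$.

*Step 3: Rigidity.* Call a row, column or antidiagonal *clean* if it contains no bad block. The only pattern in $\mathcal P$ with center $0$ is the zero pattern. Therefore $j\in\{0,\dots,J\}$ is constant on each clean line. Since $b<N$, clean rows and columns exist, and they all have the same $j$. If $j=0$, the rounded image vanishes outside at most $b$ rows.

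Let $j\ge1$. Along a clean row, $k$ is constant, while $i$ rises from $-1$ to $m$ in steps of $0$ or $1$ and takes the extreme values only at the ends. The corresponding statement holds for clean columns. For $0\le i,k<m$, let $L_i$ be the length of the run of $i$ in one fixed clean row, and $L'_k$ the length of the run of $k$ in one fixed clean column.

Call a column *reliable* if it is clean, first or last. In a reliable column, all clean rows have the same label $i$. Let $p<p'$ be the nearest reliable columns on the two sides of the run of $i$. Then $d=p'-p\le L_i+b+1$.

Suppose that $q$ and $q+d$ are clean rows in the run of $k$. Then $l\le i+k$ at $(p,q+d)$, whereas $l\ge i+k+1$ at $(p',q)$. The antidiagonal joining these blocks is therefore not clean. Counting the choices of $q$ gives $L'_k-d\le3b$. By symmetry,

$$|L_i-L'_k|\le4b+1\qquad(0\le i,k<m).$$

Both families of lengths sum to $N-2$, so each length is within $4b+1$ of $(N-2)/m$. Consequently, the labels $(j,i,k)$ agree with those of $z_j$ outside $O(m^2(b+1)N)$ blocks.

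In both cases, $\|u^o-z_j\|^2\lesssim\eta^2+m^2(b+1)/N$. Hence eventually $\operatorname{dist}(u,\mathbb K)\lesssim\eta$, uniformly in $x$ and the data. We also have $\|Au-Ax\|\lesssim\eta$, and $(A|_{\mathbb K})^{-1}$ is uniformly continuous by compactness. Letting $\eta\to0$ completes the proof. ∎

### 2.3 Convergence rates

We begin with the upper bounds. Put $e_0=\delta+\sqrt h$.

**Proposition 2.6 (Error estimates).** *Under (A2),*

$$\mathcal E_{\rm conv}(\mathbb K_{\rm bin})\lesssim e_0+\nu^{1/2},\qquad \mathcal E_{\rm conv}(\mathbb K_{\rm gray})\lesssim e_0+\nu^{1/3},\qquad \mathcal E_{\rm sub}(\mathbb K_{\rm gray})\lesssim e_0+(\nu/r)^{1/2}.$$

*Proof.* In each case, let $\eta$ be the claimed bound. We may assume $\eta\le1$, and we take $\alpha=\eta^2/\beta$. Put $Dx(s)=x(s+re_1)-x(s)$ for $s_1<1-r$, and $Dx(s)=0$ otherwise. In the first two cases we use

$$\Psi x=\frac\Lambda3\bigl(d_a(x)+|Dx|\bigr),\qquad d_a(\xi)=\operatorname{dist}(\xi,a\mathbb Z), \tag{2.6}$$

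with $a=1$ and $a=1/\lceil\nu^{-1/3}\rceil$, respectively. In the third case we use the linear map $\Psi=\Lambda D/2$. All three satisfy (N1)–(N3).

Sampling the profile of the true image $x$ once in each pixel row gives $\bar x\in\mathbb D_n$ with $\|\bar x-x\|^2\le Vh$ and $\|\nabla\bar x\|_1\le V$. In the first and third cases, put $z=\bar x$. In the second, put $z=a\lfloor\bar x/a+\vartheta\rfloor$. The mean of $\|\nabla z\|_1$ over $\vartheta\in[0,1)$ equals $\|\nabla\bar x\|_1$, so we can choose $\vartheta$ with $\|\nabla z\|_1\le V$.

In every case $\Psi z=0$ and $\mathcal T(z)\lesssim\eta^2$. Each $\tau$-minimizer $u$ therefore satisfies

$$\|u-x\|_{\Omega\setminus I}\lesssim\eta,\qquad\|\Psi u\|^2\lesssim\beta .$$

Let $\omega(s)$ be the oscillation of $u$ on the chain $(s+r\mathbb Ze_1)\cap\Omega$. The image $x$ is constant on this chain, and by (A2) a fraction at least $\mu/2$ of its points lies outside $I$. Thus

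$$\|u-x\|^2\le\frac4\mu\|u-x\|_{\Omega\setminus I}^2+2\|\omega\|^2. \tag{2.7}$$

In the third case, the Cauchy–Schwarz inequality gives $\|\omega\|^2\le r^{-2}\|Du\|^2\lesssim\nu/r$.

For (2.6), the integral of $d_a$ over any interval of length $\omega\le1$ is at least $a\omega^2/8$. Moreover,

$$\Bigl|\int_\xi^{\xi'}d_a\Bigr|\le\bigl(d_a(\xi)+|\xi'-\xi|\bigr)^2 .$$

We sum this inequality over consecutive values of $u$ on a chain and then integrate over $s$. This gives

$$\|\omega\|^2\le\frac{72}{a\Lambda^2r}\|\Psi u\|^2\lesssim\frac\nu a .$$

In all three cases, (2.7) now yields $\|u-x\|\lesssim\eta$. ∎

For gray values, (2.6) balances the quantization error $a$ against the error $(\nu/a)^{1/2}$ of transport into the mask. We next show that this balance cannot be improved for convolutional networks, in the regime stated in the introduction. The next two lemmas assume that the residual is small on constant images:

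$$\|\Psi(c)\|_B\le\Lambda ar\qquad\text{for all }c\in[0,1]\text{ and all blocks }B\subseteq S_{5\ell}. \tag{2.8}$$

**Lemma 2.7 (Residual of a modified image).** *If (2.8) holds, then all $u,v\in\mathbb D_n$ satisfy*

$$\|\Psi v\|_{S_{5\ell}}^2\lesssim\|\Psi u\|^2+\Lambda^2\bigl(a^2|\{u\ne v\}|+ar\|\nabla(u-v)\|_1+r^2\|\nabla v\|^2\bigr).$$

*Proof.* Put $g=u-v$ and let $B\subseteq S_{5\ell}$ be a block. In (2.1), compare $v$ once with $u$ and once with its own mean over $B^r$. The discrete Poincaré inequality and (2.8) give

$$\|\Psi v\|_B\le\|\Psi u\|_B+C\Lambda r\|\nabla v\|_{B^r}+\Lambda\min\{ar,\|g\|_{B^r}\}.$$

If $g\ne0$ on at least half of $B^r$, the square of the minimum is at most $a^2|\{g\ne0\}\cap B^r|$. Otherwise $0$ is a median of $g$ on $B^r$. The scale-invariant Sobolev–Poincaré inequality for planar BV functions then gives $\|g\|_{B^r}\lesssim\int_{B^r}|\nabla g|$, so the square of the minimum is at most $Car\int_{B^r}|\nabla g|$. Squaring and summing over $B$ proves the claim. ∎

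**Lemma 2.8 (Moving the hidden part).** *Let the network be convolutional and satisfy (2.8) with $a=1/m$, where $m\in\mathbb N$. Let $\Delta$ be a positive multiple of $r$ with $4mr+2\Delta\le\ell$. For $u\in\mathbb D_n$, put $M=1+\|\nabla u\|_1$. Then there is $w\in\mathbb D_n$ that equals $u$ outside $Q$, equals $u(\cdot-\Delta e_2)$ on $S_\ell$, and satisfies*

$$\mathcal R(w)-\mathcal R(u)\lesssim(mr+\Delta)\bigl(\mathcal R(u)+\beta M\bigr)+\kappa M\Bigl(r\log(2m)+\frac\Delta m\Bigr). \tag{2.9}$$

*Proof.* *Step 1: Blurring the steep parts.* Extend $u$ by zero to $\mathbb R^2$. Its total variation is $O(M)$. We use the following Lipschitz truncation theorem [13, Theorem 5.34]. For $u\in BV(\mathbb R^2)$ and $\lambda>0$, there is a $\lambda$-Lipschitz function $\tilde v$ with $|\{\tilde v\ne u\}|\le C|Du|(\mathbb R^2)/\lambda$, where $|Du|$ is the variation measure.

Clip $\tilde v$ to $[0,1]$. Sample it at one point of each pixel, choosing a point with $\tilde v=u$ whenever there is one. The resulting pixel image $v$ satisfies $|\nabla v|\lesssim\lambda$ and $|\{v\ne u\}|\lesssim M/\lambda$. Its gradient differs from that of $u$ on a set of measure $O(M/\lambda)$, so $\|\nabla v\|_1\lesssim M$.

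For $i=1,2,4,\dots$, let $v_i$ be this image for $\lambda=1/(ir)$. Define $v_i$ for the other positive integers by linear interpolation in $i$, and put $v_0=u$. Then, for $i\ge1$,

$$|\nabla v_i|\lesssim\frac1{ir},\qquad\|\nabla v_i\|_1\lesssim M,\qquad|\{v_i\ne u\}|\lesssim irM,\qquad|v_i-v_{i-1}|\le\frac2i .$$

For $1\le i\le m$, we have $a^2i\le a\le1/i$. These bounds and Lemma 2.7 yield

$$\mathcal R(v_i;S_{5\ell})\lesssim\mathcal R(u)+\beta M+\frac{\kappa M}i,\qquad\|v_i-v_{i-1}\|^2\lesssim\frac{rM}i,\qquad\|v_i-v_{i-1}\|_1\lesssim rM. \tag{2.10}$$

*Step 2: A path to the translate.* Let $\sigma$ denote translation by $re_2$, and put $k=\Delta/r$. The gradient bounds on $v_m$ give

$$\|\sigma v_m-v_m\|_1\lesssim rM,\qquad\|\sigma v_m-v_m\|^2\lesssim rM/m .$$

Let $w_0,\dots,w_L$, with $L=2m+k$, be the restrictions to $\Omega$ of

$$v_0,\ v_1,\dots,v_m,\ \sigma v_m,\dots,\sigma^kv_m,\ \sigma^kv_{m-1},\dots,\sigma^kv_0 .$$

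Since the network is convolutional, $\mathcal R(\sigma^jv_i;S_{4\ell})\le\mathcal R(v_i;S_{5\ell})$ for $0\le j\le k$. Summing the preceding estimates along the path shows that

$$\mathcal A:=r\sum_{j=0}^L\mathcal R(w_j;S_{4\ell})+\sum_{j=1}^L\bigl(\kappa\|w_j-w_{j-1}\|^2+\beta\|w_j-w_{j-1}\|_1\bigr)$$

is at most a constant times the right-hand side of (2.9).

*Step 3: Placing the path in the mask.* For $\rho\in h\mathbb N\cap[2\ell,3\ell)$, put $\rho_j=\rho+2(L-j)r$ for $1\le j\le L$. Define

$$w=\begin{cases}w_L&\text{on }S_{\rho_L},\\ w_j&\text{on }S_{\rho_j}\setminus S_{\rho_{j+1}},\quad 1\le j<L,\\ w_0&\text{outside }S_{\rho_1}.\end{cases}$$

The frames $F_{\rho_j}$ tile the region between $S_{\rho-r}$ and $S_{\rho_1+r}$. They lie in $S_{4\ell}$ because $2Lr\le\ell$. On each frame, (2.2) applies with $x'=w_j$ and $x=w_{j-1}$. The average over $\rho$ of the total energy of $w$ in the frames is therefore $O(\mathcal A)$.

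The remaining energy is

$$\mathcal R(\sigma^ku;S_{\rho-r})+\mathcal R(u;\Omega\setminus S_{\rho_1+r})\le\mathcal R(u)+\mathcal R(u;S_{\rho+\Delta}\setminus S_\rho).$$

Its average is at most $(1+\Delta/\ell)\mathcal R(u)$. Hence some $\rho$ gives (2.9). ∎

**Proposition 2.9 (Lower bound for gray values).** *Let $\mathbb K$ satisfy (K1) and (K2), and let $\tau>0$. There is $c_\tau>0$, depending only on $Q$ and $\tau$, such that*

$$r\log(1/r)\le c_\tau\nu\quad\Longrightarrow\quad\mathcal E_{\rm conv}(\mathbb K)\ge c_\tau\min\{1,\nu^{1/3}\}.$$

*Proof.* For $\nu\ge1$, this follows from Proposition 2.4. Let $\nu<1$ and put $\eta=\gamma\nu^{1/3}$, where $\gamma>0$ is small and will be fixed below. Assume $r\log(1/r)\le\eta^3$, so that also $r\le\eta^3$. Suppose that some convolutional network has worst-case error less than $\eta$.

We first verify (2.8). For $c\in[0,1]$, condition (K2) provides an exact minimizer $u_c$ with $\|u_c-c\|_Q\le\eta$. By (2.1), (2.3) and $\beta<\kappa$,

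$$\|\Psi(c)\|_{S_\ell}\le\|\Psi u_c\|_{S_\ell}+\Lambda\eta\lesssim\Lambda(\sqrt r+\eta)\lesssim\Lambda\eta .$$

The norm of $\Psi(c)$ is the same on all blocks in $S_{5\ell}$. Thus (2.8) holds with $a=1/m$ for an integer $m\asymp1/\eta$.

Now put $t=4\eta^2/\ell$ and choose a multiple $\Delta\in[t,2t]$ of $r$. For the data $Ax_t$, choose $\alpha$ such that all $\tau$-minimizers lie within $\eta$ of $x_t$, and let $u$ be an exact minimizer. By (2.5), $\mathcal R(u)\ge\beta\ell/2$. Also $\mathcal R(u)\ge\beta(\|\nabla u\|_1-1)$. Together these give $\beta M\lesssim\mathcal R(u)$.

For small $\gamma$, Lemma 2.8 applies. It provides $w$ with $Aw=Au$ and

$$\frac{\mathcal R(w)-\mathcal R(u)}{\mathcal R(u)}\lesssim mr+\Delta+\frac{r\log(2m)+\Delta/m}\nu\lesssim\eta^2+\frac{\eta^3}\nu\lesssim\gamma^2 .$$

Fix $\gamma$ so small that this ratio is at most $\tau$. Then $w$ is a $\tau$-minimizer.

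On $S_\ell$, however, $w$ is within $\eta$ of the translated line. The original and translated lines are disjoint, and each has area $2\ell t$ in $S_\ell$. Hence

$$\|w-x_t\|\ge\sqrt{4\ell t}-\eta=3\eta ,$$

which is a contradiction. The claim follows with a sufficiently small $c_\tau\le\gamma^3$. ∎

**Theorem 2.10 (Sharp convergence rates).** *Let (A1) and (A2) hold, and let $r$ be sufficiently small.*

*(a) For every $\tau\in[0,1]$,*
$$\mathcal E(\mathbb K_{\rm bin})\asymp\mathcal E_{\rm conv}(\mathbb K_{\rm bin})\asymp\min\Bigl\{1,\ \delta+\sqrt h+\Bigl(\frac\beta{\Lambda^2r}\Bigr)^{1/2}\Bigr\}.$$

*(b) For every $\tau\in[0,1]$,*
$$\mathcal E_{\rm sub}(\mathbb K_{\rm bin})\asymp\mathcal E_{\rm sub}(\mathbb K_{\rm gray})\asymp\min\Bigl\{1,\ \delta+\sqrt h+\frac{\sqrt\beta}{\Lambda r}\Bigr\},$$
*and a linear convolutional network attains this order.*

*(c) If $\tau\in(0,1]$ and $\Lambda^2r^2\log(1/r)\le c_\tau\beta$, then, with constants that also depend on $\tau$,*
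$$\mathcal E_{\rm conv}(\mathbb K_{\rm gray})\asymp\min\Bigl\{1,\ \delta+\sqrt h+\Bigl(\frac\beta{\Lambda^2r}\Bigr)^{1/3}\Bigr\}.$$

*Proof.* The upper bounds follow from Proposition 2.6, since $\mathbb D$ has diameter one. For the lower bounds it suffices to treat each summand separately.

The last summand is covered by Propositions 2.4 and 2.9. A binary image with an edge through the middle of a pixel row has distance $\sqrt h/2$ from $\mathbb X_n$. Finally, let $t=\min\{\delta^2,\ell\}/4$. Then $y^\delta=0$ is admissible data for $x_t$, and $0$ is a minimizer for every $\alpha$. Its error is $\|x_t\|\gtrsim\min\{1,\delta\}$. ∎

**Corollary 2.11 (Rates for a fixed receptive field in pixels).** *Assume (A2). Let $\beta$ be fixed, $r\asymp1/n$, $\Lambda=n^p$ and $\delta\le n^{-1/2}$. As $n\to\infty$, the errors in Theorem 2.10 have the following orders.*

- *In (a), the order is $n^{-\min\{p-1/2,\,1/2\}}$ for $p\ge1/2$.*
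- *In (b), the order is $n^{-\min\{p-1,\,1/2\}}$ for $p\ge1$.*
- *In (c), with $\tau>0$, the order is $n^{-(2p-1)/3}$ for $1/2\le p<1$.*

*For smaller $p$, the respective errors stay bounded away from zero.*

*Proof.* Insert $\nu\asymp n^{1-2p}$. For $p<1$, the condition in (c) holds for all large $n$. ∎

## 3 Application to masked PAT

In the masked PAT problem of [1], the operator is $Ax=\mathcal W(\mathbf 1_{\Omega\setminus I}\,x)$. Here $\mathcal W$ maps the initial pressure to the wave field on a circle of detectors, and $I$ is a diagonal stripe.

### 3.1 The forward operator

Let the closure of $\Omega$ lie inside the circle, with lengths scaled so that $\Omega$ has side one. Assume constant sound speed, detectors on the full circle, and an observation time longer than the travel time across the disc. Then $\|\mathcal Wx\|_{L^2}\asymp\|x\|$ on $L^2(\Omega)$; see [15].

After normalization, (A1) holds, and so does (A2) if the stripe has width less than $1/\sqrt2$. Theorem 2.10 then gives the exact error orders for layered phantoms. The lower bounds use only (A1). They therefore also apply to sampled data and to truncated singular value decompositions of the masked matrix.

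In [1] the regularizer is written with unweighted sums over pixels. If its TV weight is $\beta_{\rm pix}$, its smoothing parameter is at most $h$, and the receptive radius is $k$ pixels, then $\beta=h\beta_{\rm pix}$ and

$$\nu=\frac{\beta_{\rm pix}}{\Lambda^2k}.$$

Refining the grid while keeping $\beta_{\rm pix}$, $\Lambda$ and $k$ fixed thus leaves a positive worst-case error.

### 3.2 Ring phantoms

The phantoms in [1] are square rings with varying profiles. Fix an open axis-parallel square $P\subseteq\Omega$ that meets the stripe and whose center $s_P$ lies outside the closure of the stripe. Let $\mathbb K_{\rm ring}$ consist of the images $p(|s-s_P|_\infty)$ supported in $P$, where $0\le p\le1$ has variation at most $V$.

Choose $Q\subseteq I\cap P$ in one of the four sectors between the diagonals of $P$. After exchanging the axes if necessary, the rings are layered on $Q$, and (K1) and (K2) hold. The class is compact by Helly's theorem and contains zero. No square contour around $s_P$ lies entirely in the closed stripe, because the stripe is convex. Hence $A$ is injective on the class.

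By Theorem 2.5, as $\delta,r\to0$, uniform recovery of these rings is possible exactly when $\nu\to0$. The lower bounds of Propositions 2.4 and 2.9 hold for them and for every larger class.

There is also a consequence for a single phantom. If $r\to0$ and $\nu\ge\nu_0>0$ along a sequence of discretizations, Proposition 2.4 gives one binary ring $x_t$ that stays a positive distance from all minimizers. Weak convergence to this ring is excluded as well, because

$$\|u-x_t\|_1=\int(u+x_t-2ux_t)$$

is weakly continuous in $u\in\mathbb D$. Thus no limit regularizer can both satisfy the hypotheses of the convergence theorem [1, Theorem 2.5] and single out this ring.

For comparison, consider post-processing of $A^+y^\delta$, which vanishes on $I$. Under (N1) and (N2), the output vanishes on $S_\ell$ for every $\Lambda$. Post-processing therefore has an error of order one on these classes, whereas NETT can converge with a receptive field of $3\times3$ pixels.

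## 4 Conclusion

For masked problems and networks that fix the zero image, the accuracy of discrete NETT with the regularizer (1.2) is limited by $\nu=\beta/(\Lambda^2r)$. On stably observed layered images with $h\lesssim\delta^2$, the rate $O(\delta)$ is achievable exactly when

- $\Lambda^2r\gtrsim\beta\delta^{-2}$, for binary images;
- $\Lambda^2r^2\gtrsim\beta\delta^{-2}$, for subhomogeneous networks;
- $\Lambda^2r\gtrsim\beta\delta^{-3}$, for gray values in the setting of Theorem 2.10(c).

No choice of training procedure or regularization parameter weakens these conditions.

Two questions remain open. For gray layers with exact minimizers, non-convolutional networks or larger receptive fields, we only know that the additional error lies between the orders $\nu^{1/2}$ and $\min\{\nu^{1/3},(\nu/r)^{1/2}\}$. For ring phantoms, we have the sharp convergence condition and the lower bounds, but no matching rate.
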